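\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Finding exactly solvable expanding maps using Sobolev residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
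\maketitle

\begin{abstract}
Residuals of Koopman operators can be computed in the Sobolev spaces $H^{-s}$. Experiments with a Blaschke product suggest that the operator becomes normal as $s$ grows, so that the residuals locate the Ruelle--Pollicott resonances. We determine the smooth expanding maps of the $d$-torus for which this happens. Unless the transfer operator never raises the degree of a trigonometric polynomial, the deviation from normality grows at least exponentially and the residual tends to zero at every point of the complex plane. The exceptional maps are exactly those whose graph extends to a complex algebraic set obeying a Schwarz-type inequality. On the circle, those of degree $q$ form a family of dimension $\lceil q(q+2)/2\rceil-1$, in which Blaschke products account for only $2q-1$ parameters. We give the complete resonance spectrum of every member in closed form. This yields exactly solvable analytic circle maps that are not smoothly conjugate to Blaschke products, including maps with infinitely many Jordan blocks.
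\end{abstract}

\section{Introduction}

Let $S$ be a smooth expanding map of the torus $\bbT^d$. Its Koopman operator and its transfer (Frobenius--Perron) operator are
\[
[\cK g](z)=g(S(z)),\qquad [\cL f](w)=\sum_{S(z)=w}\frac{f(z)}{|\det DS(z)|},
\]
and they are adjoint to each other on $L^2$. The nonzero eigenvalues of $\cL$ on $C^\infty(\bbT^d)$ are the \emph{resonances} of $S$. They give the rates at which correlations of smooth observables decay \cite{Ruelle89}.

Extended dynamic mode decomposition (EDMD) \cite{WKR} approximates $\cK$ on a finite dictionary of observables. For analytic expanding circle maps and Fourier dictionaries, its eigenvalues converge to the resonances \cite{SBJ20,Wormell}. A finite dictionary may still produce spurious eigenvalues, and Residual DMD (ResDMD) \cite{CT} tests a candidate $\lambda$ by minimizing $\|(\cK-\lambda)g\|/\|g\|$. The outcome depends on the norm.

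Herwig, Colbrook, Junge, Koltai and Slipantschuk \cite[Section~4.1]{HCJKS} proposed the norms of $H^{-s}$ for this purpose. For the circle map $z\mapsto z(z-\mu)/(1-\bar\mu z)$, they found numerically that $\cK$ moves closer to a normal operator as $s$ increases. This is desirable, because the residual of a normal operator is the distance to its spectrum. They traced the effect to the triangular shape of the Fourier matrix of $\cK$, and attributed it to expansion. We ask the question that this observation raises: \emph{for which expanding maps does $\cK$ become normal on $H^{-s}$ as $s\to\infty$?} The answer leads to a new class of exactly solvable maps.

\paragraph{Exactly Solvable Maps}
Few nonlinear analytic maps have resonances that are known in closed form. Slipantschuk, Bandtlow and Just \cite{SBJ13} found the quadratic family above by prescribing the invariant density and one further eigenfunction; see also \cite{KR}. They read off its spectrum from the triangular Fourier matrix. The result was extended to all expanding finite Blaschke products in \cite{BJS17} and to anti-Blaschke products in \cite{BN}. For a Blaschke product, the resonances are the powers of one number and of its complex conjugate.

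Later solvable models, such as the Anosov maps of \cite{SBJ17,PS,SBJ22} and the semigroup actions of \cite{Shchetka}, are also built from Blaschke factors. As far as we know, every analytic expanding circle map in the literature with infinitely many resonances, all known in closed form, is smoothly conjugate to a Blaschke or anti-Blaschke product.

\paragraph{Contributions of this Paper}
First, we prove a dichotomy in every dimension (Theorem~\ref{thm:main}). Call $S$ \emph{triangular} if $\cL$ leaves every Fourier dictionary invariant. For a triangular map, the matrix of $\cK$ on $H^{-s}$ converges in norm to its block diagonal, and EDMD has no spurious nonzero eigenvalues at any dictionary size. For every other map, the deviation from normality diverges and the residual test eventually accepts every complex number. We show that $S$ is triangular if and only if $S^{-1}$ continues to a multivalued algebraic map that does not increase the logarithmic distance to the torus. It even suffices that the dictionaries are invariant up to superexponentially small errors.

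Second, we list the triangular circle maps and compute their resonances (Theorem~\ref{thm:circle}). Each orientation-preserving one determines two finite lists of numbers $\alpha_j,\beta_j$ in the unit disk. Its resonances are $1$ and the nonzero numbers among
\[
\re a_n\pm\sqrt{|b_n|^2-(\im a_n)^2},\qquad a_n=\sum_j\alpha_j^n,\quad b_n=\sum_j\beta_j^n,\quad n\ge1 .
\]
The operator $\cK$ becomes normal exactly when $b_n\im a_n=0$ for all $n$. Blaschke products have at most one $\alpha_j$ and no $\beta_j$. Theorem~\ref{thm:construct} constructs maps with prescribed lists.

We finish with examples. One of the simplest is the map $x\mapsto y$ of degree three defined by
\begin{equation}\label{eq:snell}
\sin\frac{3x-y}{2}=\rho\,\sin\frac{3y-x}{2},\qquad 0<\rho<\tfrac13 ,
\end{equation}
whose resonances are $1,\ \pm\rho,\ 2\rho\pm\rho^2,\ \pm\rho^3,\ 2\rho^2\pm\rho^4,\ \dots$.

\paragraph{Setting and Notation}
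We write $\bbD$ for the open unit disk and $\bbT=\partial\bbD$. The torus $\bbT^d$ carries normalized Lebesgue measure. Throughout, $S(e^{ix})=e^{iF(x)}$ componentwise, where $F:\bbR^d\to\bbR^d$ is $C^\infty$ and $|DF(x)v|\ge\gamma|v|$ for some $\gamma>1$. Here $|\cdot|$ is the Euclidean norm. Each $w\in\bbT^d$ has the same number $q\ge2$ of preimages $z_1(w),\dots,z_q(w)$, and
\[
\cL f=\sum_{j=1}^q J_j\,f(z_j),\qquad J_j=|\det DS(z_j)|^{-1}>0 .
\]
The multiplicity of a resonance is the dimension of its generalized eigenspace in $C^\infty$. Smooth conjugacies preserve resonances and multiplicities.

For $n\in\bbZ^d$, let $e_n(z)=z^n$, let $c_n(g)$ be the $n$th Fourier coefficient of $g$, and put $\nu_n=(1+|n|^2)^{1/2}$. Thus $\|g\|_{H^s}^2=\sum_n\nu_n^{2s}|c_n(g)|^2$. For real $N\ge0$, the Fourier dictionary spans
\[
V_N=\operatorname{span}\{e_n:|n|\le N\},
\]
and $\Pi_N$ is the orthogonal projection onto $V_N$. We use the same symbol on $\ell^2(\bbZ^d)$. The operator and Hilbert--Schmidt norms are $\|\cdot\|_{op}$ and $\|\cdot\|_F$.

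\section{Residuals on Sobolev Spaces}

\subsection{Three Diagnostics}

Let $K$ be the infinite matrix with entries
\[
K_{mn}=c_m(\cK e_n)=\overline{c_n(\cL e_m)} .
\]
For uniformly distributed data, the infinite-data EDMD matrix is the section $K^{(N)}=(K_{mn})_{|m|,|n|\le N}$. For any matrix $X$ indexed by $\bbZ^d$ and any $s\ge0$, define $X_s$ by
\[
(X_s)_{mn}=(\nu_n/\nu_m)^s\,X_{mn}.
\]
The inverse branches of $S$ are smooth, so $\cL$ is bounded on $H^s$ and $\cK$ is bounded on $H^{-s}$. In the normalized Fourier bases, these operators have the matrices $K_s^*$ and $K_s$.

The \emph{deviation from normality} of $\cK$ on $H^{-s}$ is therefore
\[
\delta(s)=\|K_sK_s^*-K_s^*K_s\|_{op}.
\]
The \emph{residual} computed by ResDMD in $H^{-s}$, and its limit for large dictionaries, are
\[
\res_s(\lambda;N)=\min_{0\ne g\in V_N}\frac{\|(\cK-\lambda)g\|_{H^{-s}}}{\|g\|_{H^{-s}}},\qquad
\res_s(\lambda)=\inf_N\res_s(\lambda;N)=\inf_{\|v\|_{\ell^2}=1}\|(K_s-\lambda)v\|_{\ell^2}.
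\]
Both are $1$-Lipschitz in $\lambda$. Finally, the \emph{invariance defect} of the dictionary under the transfer operator is
\[
\Lambda(N)=\|(I-\Pi_N)\cL\Pi_N\|_{op},
\]
where the norm is taken on $L^2$.

\subsection{Triangular Maps}

\begin{definition}
The map $S$ is \emph{triangular} if $\cL V_N\subset V_N$ for all $N\ge0$. Equivalently, $K_{mn}=0$ whenever $|m|<|n|$.
\end{definition}

Since $\cL$ preserves integrals, the case $N=0$ says that $\cL1=1$, that is, $S$ preserves Lebesgue measure. Linear expanding maps are triangular, and so are compositions and Cartesian products of triangular maps.

A single entry on the wrong side of the diagonal decides the limit $s\to\infty$.

\begin{lemma}\label{lem:bad}
Suppose that $K_{mn}\ne0$ for some $|m|<|n|$. Then
\begin{equation}\label{eq:diverge}
\delta(s)\ge\frac{|K_{mn}|^2}{\dim V_{|m|}}\Big(\frac{\nu_n}{\nu_m}\Big)^{2s}-1\qquad\forall\,s\ge0 .
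\end{equation}
Moreover, for each fixed $N\ge|n|$ and each $\lambda\in\bbC$, the residual $\res_s(\lambda;N)$ tends to zero exponentially as $s\to\infty$. The convergence to zero is locally uniform in $\lambda$.
\end{lemma}

\begin{proof}
Put $\Pi=\Pi_{|m|}$. Then
\[
\delta(s)\dim V_{|m|}\ \ge\ \tr\big(\Pi(K_sK_s^*-K_s^*K_s)\Pi\big)
=\|\Pi K_s(I-\Pi)\|_F^2-\|(I-\Pi)K_s\Pi\|_F^2 .
\]
The first term on the right is at least $|(K_s)_{mn}|^2$. In the second term all weights are at most $1$, and every column of $K$ has norm $1$ because $|e_k\circ S|=1$. The second term is thus at most $\dim V_{|m|}$, which proves \eqref{eq:diverge}.

Now fix $N\ge|n|$ and $\lambda$. We claim that there is a nonzero $g\in V_N$ with a frequency that is strictly smaller in modulus than all frequencies of $(\cK-\lambda)g$. If $\lambda$ is an eigenvalue of $K^{(N)}$, take an eigenvector, so that $\Pi_N(\cK-\lambda)g=0$. Otherwise let $Y=(K^{(N)}-\lambda)^{-1}$. The finite matrices whose $(k,l)$ entries vanish for $|k|<|l|$ form an algebra that is closed under inversion, and $K^{(N)}-\lambda$ is not in it. Hence $Y_{kl}\ne0$ for some $|k|<|l|$. Then $g=Ye_l$ satisfies $c_k(g)\ne0$ and $\Pi_N(\cK-\lambda)g=e_l$, which proves the claim.

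In either case there are $k,l$ with $|k|<|l|$ such that $c_k(g)\ne0$ and $(\cK-\lambda)g$ has no frequencies of modulus below $|l|$. Therefore
\[
\res_s(\lambda;N)\le\frac{\|(\cK-\lambda)g\|_{L^2}}{|c_k(g)|}\Big(\frac{\nu_k}{\nu_l}\Big)^{s}.
\]
Local uniformity follows from the Lipschitz bound in $\lambda$.
\end{proof}

For the opposite case, let $D$ be the \emph{block diagonal} of $K$: we set $D_{mn}=K_{mn}$ if $|m|=|n|$, and $D_{mn}=0$ otherwise. The second half of the next lemma extends \cite[Lemma~3.2]{SBJ13}, which treats analytic circle maps.

\begin{lemma}\label{lem:good}
Let $S$ be triangular. Then $D$ is Hilbert--Schmidt, and $\|K_s-D\|_{op}$ tends monotonically to zero as $s\to\infty$. The resonances of $S$ are the nonzero eigenvalues of the blocks of $D$, with multiplicity. In particular, for every $N$, all nonzero eigenvalues of $K^{(N)}$ are resonances.
\end{lemma}

\begin{proof}
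We start with a standard Schur multiplier bound. Let $\tau\ge0$, and let $X$ be bounded on $\ell^2$ with $X_{mn}=0$ unless $\nu_m\ge e^\tau\nu_n$. For $s>0$ and $u\ge\tau$,
\[
e^{-su}=e^{-s\tau}\int_\bbR e^{-it(u-\tau)}\frac{s\,dt}{\pi(s^2+t^2)} .
\]
Taking $u=\log(\nu_m/\nu_n)$ shows that $e^{s\tau}X_s$ is an average of the matrices $e^{it\tau}U_t^*XU_t$, where $U_t=\operatorname{diag}(\nu_n^{it})$ is unitary. Hence
\begin{equation}\label{eq:schur}
\|X_s\|_{op}\le e^{-s\tau}\|X\|_{op}.
\end{equation}
The case $\tau=0$, $X=K_{s'}-D$ gives the monotonicity.

Fix $1<\kappa<\gamma$ and split $K=D+E+X$, where $E$ holds the entries with $|n|<|m|\le\kappa|n|$ and $X$ those with $|m|>\kappa|n|$. We have
\[
K_{mn}=\frac1{(2\pi)^d}\int_{[0,2\pi]^d}e^{i(n\cdot F(x)-m\cdot x)}\,dx .
\]
If $|m|\le\kappa|n|$, the gradient of the phase has norm at least $(\gamma-\kappa)|n|$, and all derivatives of the phase are periodic and $O(|n|)$. Repeated integration by parts gives $K_{mn}=O(\nu_n^{-p})$ for every $p$, uniformly in this range. So $D$ and $E$ are Hilbert--Schmidt, and $\|E_s\|_F\to0$ by dominated convergence.

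It follows that $X=K-D-E$ is bounded. Its column $n=0$ vanishes because $\cK1=1$, and its other nonzero entries satisfy $\nu_m^2/\nu_n^2\ge(1+\kappa^2)/2>1$. By \eqref{eq:schur}, $\|X_s\|_{op}\to0$. Thus $K_s\to D$ in norm.

Let $\lambda\ne0$, and write $\Pi^\perp=I-\Pi_N$. For large $s$ and $N$, the operator $Y=\Pi^\perp K_s^*\Pi^\perp$ satisfies
\[
\|Y\|_{op}\le\|K_s-D\|_{op}+\|D\Pi^\perp\|_{op}<|\lambda| .
\]
Triangularity gives $\Pi^\perp K_s^*=Y\Pi^\perp$. If $(K_s^*-\lambda)^kv=0$, then $(Y-\lambda)^k\Pi^\perp v=0$ and so $\Pi^\perp v=0$. Hence the generalized eigenspace of $\cL$ at $\lambda$ in $C^\infty$ lies in $V_N$.

On $V_N$, the matrix of $\cL$ is the adjoint of $K^{(N)}$. Its characteristic polynomial is real, since $\cL$ commutes with complex conjugation. It therefore equals the characteristic polynomial of the block triangular matrix $K^{(N)}$, which is the product of those of its diagonal blocks.
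\end{proof}

\section{A Classification of Triangular Maps}

Triangularity imposes infinitely many nonlinear equations on $S$. We now solve them.

\subsection{From Invariant Dictionaries to Algebraic Sets}

Trigonometric polynomials extend to Laurent polynomials on $G=(\bbC\setminus\{0\})^d$. An \emph{algebraic set} is the common zero set of a family of Laurent polynomials. For $w\in G$, let $\Log w\in\bbR^d$ be the vector of logarithms of the moduli of its coordinates, and put
\[
\eta(w)=|\Log w| .
\]
This measures the distance from $w$ to $\bbT^d$, and $|w^n|\le e^{|n|\eta(w)}$.

The idea is that $\cL(f^k)=\sum_jJ_jf(z_j)^k$, as a sequence in $k$, obeys a linear recurrence with characteristic polynomial
\begin{equation}\label{eq:chi}
\chi_f(t,w)=\prod_{j=1}^q\big(t-f(z_j(w))\big)=t^q+\sum_{j=1}^qp_j(w)\,t^{q-j},\qquad w\in\bbT^d .
\end{equation}
As in the classical method of Prony and Kronecker, the recurrence can be recovered from a Hankel matrix. This lets us continue the preimages $z_j(w)$ to complex $w$.

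\begin{lemma}\label{lem:alg}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $\Lambda(N)=O(e^{-cN})$ for every $c>0$. Let $N\ge1$ and $f\in V_N$. Then the coefficients in \eqref{eq:chi} satisfy $p_j\in V_{jN}$. For every $w\in G$, all roots of $\chi_f(\cdot,w)$ have modulus at most $\|f\|_{L^\infty}e^{N\eta(w)}$.
\item[(ii)] Suppose that there is an algebraic set $\Gamma\subset G\times G$ such that
\begin{equation}\label{eq:Gamma}
\Gamma\cap(\bbT^d\times\bbT^d)=\{(z,S(z)):z\in\bbT^d\}
\quad\text{and}\quad
\eta(z)\le\eta(w)\quad\forall\,(z,w)\in\Gamma .
\end{equation}
Then $S$ is triangular.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\subsection{Classification Theorem}

\begin{theorem}\label{thm:main}
For a $C^\infty$ expanding map $S$ of $\bbT^d$, the following are equivalent:
\begin{enumerate}
\item[(a)] $S$ is triangular;
\item[(b)] $\liminf_{s\to\infty}\delta(s)<\infty$;
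\item[(c)] $\limsup_{s\to\infty}\res_s(\lambda)>0$ for at least one $\lambda\in\bbC$;
\item[(d)] $\Lambda(N)=O(e^{-cN})$ for every $c>0$;
\item[(e)] there is an algebraic set $\Gamma\subset G\times G$ satisfying \eqref{eq:Gamma}.
\end{enumerate}
If these hold, then as $s\to\infty$,
\begin{equation}\label{eq:limits}
\delta(s)\to\|DD^*-D^*D\|_{op},\qquad
\res_s(\lambda)\to\inf_{\|v\|_{\ell^2}=1}\|(D-\lambda)v\|_{\ell^2}\quad\text{uniformly on }\bbC .
\end{equation}
In particular, $\delta(s)\to0$ if and only if (e) holds and $D$ is normal. In that case $\res_s(\lambda)$ converges to the distance from $\lambda$ to the set consisting of the resonances and $0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bad}, each of (b) and (c) implies (a). By Lemma~\ref{lem:good}, (a) implies \eqref{eq:limits}, and hence (b) and (c). Also (a) gives $\Lambda\equiv0$ and hence (d), while (e) implies (a) by Lemma~\ref{lem:alg}(ii).

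Assume (d). By Lemma~\ref{lem:alg}(i), $\chi_f(f(z),w)$ is a Laurent polynomial in $(z,w)$ for every trigonometric polynomial $f$. Let $\Gamma$ be the common zero set of these polynomials. It contains the graph of $S$. If $z,w\in\bbT^d$ and $S(z)\ne w$, then a generic $f\in V_1$ has $f(z)\ne f(z_j(w))$ for all $j$, so $(z,w)\notin\Gamma$.

Let $(z,w)\in\Gamma$ and $n\ne0$. Then $z^n$ is a root of $\chi_{e_n}(\cdot,w)$, so $n\cdot\Log z\le|n|\,\eta(w)$. The directions $n/|n|$ are dense in the unit sphere, and therefore $\eta(z)\le\eta(w)$. This proves (e).

For the last claim, the spectrum of the compact operator $D$ consists of $0$ and the eigenvalues of its blocks. Apply Lemma~\ref{lem:good} and the spectral theorem.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:alg}(i) works for any positive continuous weights in place of the $J_j$. Suppose that all $V_N$ are invariant under the adjoint of $\cK$ with respect to some positive continuous sampling density. Then (e) holds, and $S$ is triangular. Changing the sampling density thus produces no further maps.
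\end{remark}

\paragraph{Interpretation}
For a Blaschke product fixing the origin, the inequality in \eqref{eq:Gamma} is the Schwarz lemma. It is this global property in the complex domain that lies behind the experiments of \cite{HCJKS}, and expansion alone cannot replace it. Without it, the $\epsilon$-pseudospectrum of $\cK$ on $H^{-s}$ eventually contains any given compact set, for every $\epsilon>0$. This applies, for instance, to every expanding map that does not preserve Lebesgue measure.

The convergence of ResDMD at fixed $s$ is unaffected: the pseudospectra really are that large. However, a small residual at large $s$ is by itself no evidence of a nearby resonance.

\subsection{Resonances of Triangular Circle Maps}

From now on $d=1$, and $S$ preserves orientation unless stated otherwise. The map is determined by its \emph{preimage polynomial}
\[
P(z,w)=\prod_{j=1}^q\big(z-z_j(w)\big)=\sum_{j=0}^qp_j(w)\,z^{q-j},\qquad w\in\bbT .
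\]
Consider the tilted rectangle
\[
\cN_q=\{(j,l)\in\bbZ^2:\ |l|\le j,\ \ |l-1|\le q-j\},
\]
and let $\cP_q$ be the set of Laurent polynomials
\begin{equation}\label{eq:Pq}
\sum_{(j,l)\in\cN_q}p_{j,l}\,z^{q-j}w^l,\qquad
p_{0,0}=1,\quad|p_{q,1}|=1,\quad p_{q-j,1-l}=p_{q,1}\,\overline{p_{j,l}} .
\end{equation}
We set $p_{j,l}=0$ outside $\cN_q$. The two edges of $\cN_q$ through the origin give the \emph{edge polynomials}
\begin{equation}\label{eq:edges}
A(t)=\sum_{j}p_{j,j}\,t^j=\prod_{j=1}^{k}(1-\alpha_jt),\qquad
B(t)=\sum_{j}p_{j,-j}\,t^j=\prod_{j=1}^{k'}(1-\beta_jt).
\end{equation}
Here $\alpha=(\alpha_j)$ and $\beta=(\beta_j)$ are possibly empty lists of nonzero numbers, with $2k\le q+1$ and $2k'\le q-1$. Put $a_n=\sum_j\alpha_j^n$ and $b_n=\sum_j\beta_j^n$.

\begin{theorem}\label{thm:circle}
An expanding circle map $S$ of degree $q\ge2$ is triangular if and only if $P\in\cP_q$. The polynomials that arise in this way form a nonempty open subset of $\cP_q$, which is a manifold of real dimension $\lceil q(q+2)/2\rceil-1$.

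The resonances of a triangular map, with multiplicity, are $1$ and the nonzero numbers among
\begin{equation}\label{eq:resonances}
\lambda_n^\pm=\re a_n\pm\sqrt{|b_n|^2-(\im a_n)^2},\qquad n=1,2,\dots .
\end{equation}
Moreover,
\begin{equation}\label{eq:deltalimit}
\lim_{s\to\infty}\delta(s)=4\max_{n\ge1}|b_n\im a_n| .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Normal form.} Write $w=e^{iy}$ and, locally, $z_j=e^{i\phi_j(y)}$, so that $J_j=\phi_j'$. With the power sums $\Sigma_n=\sum_jz_j^n$, we have
\begin{equation}\label{eq:derivative}
\cL1=\frac1{i\,p_q}\frac{dp_q}{dy},\qquad
\cL e_n=\frac1{in}\frac{d\Sigma_n}{dy},\qquad
\cL e_{-n}=\overline{\cL e_n}\qquad(n\ge1).
\end{equation}
Hence $S$ is triangular if and only if $p_q$ is a constant multiple of $w$ and $\Sigma_n\in V_n$ for all $n\ge1$.

Give both $p_j$ and $\Sigma_j$ the weight $j$. By Newton's identities, $\Sigma_n$ is a homogeneous polynomial of weight $n$ in the $p_j$, and $p_j$ is a homogeneous polynomial of weight $j$ in the $\Sigma_n$. So $S$ is triangular if and only if
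\begin{equation}\label{eq:finite}
p_q=p_{q,1}w\quad\text{for a constant }p_{q,1},\qquad p_j\in V_j\quad(1\le j\le q).
\end{equation}
Every $P\in\cP_q$ satisfies \eqref{eq:finite}. Conversely, since the roots $z_j$ lie on $\bbT$, we always have $|p_q|=1$ and $p_{q-j}=p_q\overline{p_j}$ on $\bbT$. Under \eqref{eq:finite}, this is the symmetry in \eqref{eq:Pq} for $p_{j,l}=c_l(p_j)$. It shows that $p_{j,l}\ne0$ forces both $|l|\le j$ and $|1-l|\le q-j$. Thus $P\in\cP_q$.

\emph{Dimension.} The map $(j,l)\mapsto(j+l,j-l)$ identifies $\cN_q$ with the pairs of integers of equal parity in $[0,q+1]\times[0,q-1]$. There are $\lceil q(q+2)/2\rceil$ of these. For fixed $p_{q,1}\in\bbT$, the coefficients other than $p_{0,0}$ and $p_{q,1}$ range over the fixed space of an antilinear involution. This space has real dimension $|\cN_q|-2$, so $\dim\cP_q=|\cN_q|-1$.

\emph{Openness.} The polynomial $z^q-w$ arises from $z\mapsto z^q$. Let $P$ arise from a triangular map $S$, and let $\widetilde P\in\cP_q$ be close to $P$. Each $\zeta\in\bbT$ is a simple root of $P(\cdot,S(\zeta))$. By the implicit function theorem, $\widetilde P(\cdot,S(\zeta))$ has a unique root $h(\zeta)$ near $\zeta$, and $h$ is smooth and $C^1$-close to the identity.

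The symmetry in \eqref{eq:Pq} makes the set of roots invariant under $z\mapsto1/\bar z$, so $|h|=1$ by uniqueness. Thus $h$ is a circle diffeomorphism, and $S\circ h^{-1}$ is an expanding map with preimage polynomial $\widetilde P$.

\emph{Resonances.} In a product of $p_j$'s of total weight $n$, the coefficient of $w^n$ is the product of the corresponding $p_{j,j}$. By Newton's identities, $c_n(\Sigma_n)$ is therefore the $n$th power sum of the roots of $\sum_jp_{j,j}z^{q-j}$, which is $a_n$. In the same way, $c_{-n}(\Sigma_n)=b_n$. By \eqref{eq:derivative}, $\cL$ acts on $V_n/V_{n-1}$, in the basis $e_n,e_{-n}$, by the matrix
\begin{equation}\label{eq:block}
M_n=\begin{pmatrix}a_n&-\overline{b_n}\\-b_n&\overline{a_n}\end{pmatrix}.
\end{equation}
The blocks of $D$ are $1$ and the $M_n^*$. Both $M_n$ and $M_n^*$ have trace $2\re a_n$ and determinant $|a_n|^2-|b_n|^2$, so Lemma~\ref{lem:good} gives \eqref{eq:resonances}. Finally,
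\[
M_nM_n^*-M_n^*M_n=4i\im a_n\begin{pmatrix}0&-\overline{b_n}\\ b_n&0\end{pmatrix},
\]
and \eqref{eq:deltalimit} follows from \eqref{eq:limits}.
\end{proof}

\begin{remark}
Every orientation-reversing expanding map has the form $z\mapsto\overline{S(z)}$ with $S$ as above. Its transfer operator is that of $S$ followed by $e_n\mapsto e_{-n}$. It is therefore triangular exactly when $S$ is, and \eqref{eq:resonances} and \eqref{eq:deltalimit} hold with $(a_n,b_n)$ replaced by $(-b_n,-a_n)$.
\end{remark}

\paragraph{Interpretation}
Blaschke products use only the two rows $l=0$ and $l=1$ of $\cN_q$. The other rows give maps that are algebraic but in general not rational. The resonances depend only on the edges of $\cN_q$, so all interior coefficients are parameters of isospectral deformations.

\subsection{Construction}

We now build a map from prescribed lists. For a finite list $\alpha$ in $\bbD$, define
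\[
h_\alpha(\theta)=-2\sum_j\arg(1-\alpha_je^{i\theta}),
\]
using the principal argument. This function is periodic and analytic, and
\begin{equation}\label{eq:hprime}
h_\alpha'(\theta)=2\re\sum_{n\ge1}a_ne^{in\theta}
=\sum_j\Big(\frac{1-|\alpha_j|^2}{|1-\alpha_je^{i\theta}|^2}-1\Big).
\end{equation}

\begin{theorem}\label{thm:construct}
Let $\alpha$ and $\beta$ be lists in $\bbD\setminus\{0\}$ of lengths $k$ and $k'$, and suppose that
\begin{equation}\label{eq:positive}
1+\min h_\alpha'-\max h_\beta'>0 .
\end{equation}
For every integer $q\ge\max(2k,2k'+2)$, the equation
\begin{equation}\label{eq:implicit}
y+h_\alpha(y-x)+h_\beta(-x-y)=qx
\end{equation}
defines the lift $y=F(x)$ of an analytic triangular expanding map of degree $q$, whose lists are $\alpha$ and $\beta$.

Conversely, the lists of any triangular map lie in $\bbD$ and satisfy $1+\min h_\alpha'>0$ and $1-\max h_\beta'>0$. So \eqref{eq:positive} is necessary and sufficient whenever one list is empty.
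\end{theorem}

\begin{proof}
By \eqref{eq:positive}, the left side of \eqref{eq:implicit} has positive derivative in $y$. It increases by $2\pi$ when $y$ does, and it is periodic in $x$. So $F$ is well defined and analytic, and $F(x+2\pi)=F(x)+2\pi q$. Differentiation gives
\[
F'=\frac{q+h_\alpha'+h_\beta'}{1+h_\alpha'-h_\beta'},
\]
with the derivatives evaluated as in \eqref{eq:implicit}. By \eqref{eq:hprime}, $h_\beta'\ge-k'$. The numerator thus exceeds the denominator by at least $q-1-2k'\ge1$, and the map is expanding.

Define $A$ and $B$ by the products in \eqref{eq:edges}, and put $Q=A(w/z)\,B(1/(zw))$. For $z=e^{ix}$ and $w=e^{iy}$,
\[
\overline Q/Q=e^{ih_\alpha(y-x)+ih_\beta(-x-y)} .
\]
Hence $z^qQ-w\overline Q$, regarded as a Laurent polynomial, vanishes on the graph.

Label the monomial $z^{q-j}w^l$ by $(j+l,j-l)$. The monomials of $z^qQ$ have labels $(2r,2r')$, and those of $w\overline Q$ have labels $(q+1-2r,\,q-1-2r')$, where $0\le r\le k$ and $0\le r'\le k'$. All labels lie in $[0,q+1]\times[0,q-1]$, and those of the second kind have both entries positive.

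It follows that $z^qQ-w\overline Q$ is supported in $\cN_q$, is monic of degree $q$ in $z$, and has edge polynomials $A$ and $B$. It vanishes at the $q$ preimages of each $w\in\bbT$, so it is the preimage polynomial. It satisfies \eqref{eq:finite}, and the map is triangular.

Conversely, let $S$ be triangular. By \eqref{eq:block},
\[
a_n=c_n(\cL e_n)=\frac1{2\pi}\int_0^{2\pi}e^{-in(F(x)-x)}\,dx\qquad(n\ge1).
\]
Since $F'>1$, the map $x\mapsto F(x)-x$ is a smooth covering of the circle. It pushes Lebesgue measure forward to a smooth positive probability density with Fourier coefficients $a_n$ for $n\ge1$. So the function $\sum_{n\ge1}a_nt^n=\sum_j\alpha_jt/(1-\alpha_jt)$ is holomorphic and bounded on $\bbD$, which forces $|\alpha_j|<1$. By \eqref{eq:hprime}, the density is $1+h_\alpha'$. The same argument for $x\mapsto-F(x)-x$ and $-b_n=c_{-n}(\cL e_n)$ gives $|\beta_j|<1$ and the density $1-h_\beta'$.
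\end{proof}

When both lists are nonempty, we do not know exactly which pairs $(\alpha,\beta)$ occur.

\section{Examples}

We first revisit the two circle maps of \cite{HCJKS} and then turn to maps that are not Blaschke products.

\subsection{Blaschke Products}

Let $S(z)=Cz\prod_{j=1}^{q-1}(z-\mu_j)/(1-\bar\mu_jz)$, with $|C|=1$ and $\mu_j\in\bbD$. Its preimage polynomial
\[
P(z,w)=z\prod_j(z-\mu_j)-\overline C\,w\prod_j(1-\bar\mu_jz)
\]
lies in $\cP_q$, with $A(t)=1-\overline{S'(0)}\,t$ and $B=1$. Formula \eqref{eq:resonances} returns the powers of $S'(0)$ and their conjugates, in agreement with \cite{BJS17}. By \eqref{eq:deltalimit}, $\delta(s)\to0$, which proves the asymptotic normality suggested by the experiments in \cite{HCJKS}.

In degree two there are no other triangular maps. Indeed, every element of $\cP_2$ has the form $z(z-\mu)-\overline Cw(1-\bar\mu z)$, and the map that it defines has degree two only if $|\mu|<1$. In degrees $3$, $4$ and $5$, the triangular maps have $7$, $11$ and $17$ real parameters, while these Blaschke products have $5$, $7$ and $9$.

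The second map in \cite{HCJKS} is $S(z)=\big((z-\mu)/(1-\bar\mu z)\big)^2$. For $0<|\mu|<\frac13$ it lies on the other side of the dichotomy, because $K_{0,1}=S(0)=\mu^2\ne0$. Lemma~\ref{lem:bad} gives
\[
\delta(s)\ge2^s|\mu|^4-1,\qquad\lim_{s\to\infty}\res_s(\lambda;N)=0\quad\forall\,\lambda\in\bbC,\ N\ge1 .
\]
Yet every expanding Blaschke product has a fixed point in $\bbD$ \cite{BJS17}, and so is M\"obius conjugate to a triangular one. The behavior of Sobolev residuals therefore depends on the coordinate on the circle.

\subsection{A Map of Degree Three}

Let $0<\rho<\frac13$ and $\psi(\xi)=\arcsin(\rho\sin\xi)$, so that $|\psi'|\le\rho$. The curve
\[
x=\tfrac14\big(\xi+3\psi(\xi)\big),\qquad y=\tfrac14\big(3\xi+\psi(\xi)\big),\qquad\xi\in\bbR,
\]
is the graph of an analytic function $y=F(x)$ with
\[
F(x+2\pi)=F(x)+6\pi,\qquad F'=\frac{3+\psi'}{1+3\psi'}>1 .
\]
It satisfies \eqref{eq:snell}. Multiplying that equation by $2ie^{i(3x+y)/2}$ gives the preimage polynomial
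\[
P(z,w)=z^3+\rho\,z^2w^{-1}-\rho\,zw^2-w\ \in\ \cP_3 .
\]
Thus $A(t)=1-\rho t^2$ and $B(t)=1+\rho t$, and the resonances other than $1$ are
\[
\lambda_n^\pm=\big(1+(-1)^n\big)\rho^{n/2}\pm\rho^n,\qquad n\ge1 .
\]
As a check, the sum of all resonances is $1+4\rho/(1-\rho)$. Ruelle's trace formula \cite{Ruelle76} expresses this sum as $\sum1/(F'-1)$ over the fixed points. These are $x=0$ and $x=\pi$, both with $F'=(3+\rho)/(1+3\rho)$, and the two values agree.

The resonance $2\rho+\rho^2$ is simple, and no other resonance has the same modulus. For a Blaschke product, the resonances other than $1$ come in pairs of equal modulus. So this map is not smoothly conjugate to a Blaschke product. Nevertheless $\delta(s)\to0$, because all $a_n$ are real.

Replacing $S$ by $e^{i\omega}S$ multiplies $a_n$ by $e^{-in\omega}$ and $b_n$ by $e^{in\omega}$. By \eqref{eq:deltalimit}, $\delta(s)$ then has a finite limit of at least $8\rho^3|\sin2\omega|$. The limit of $\delta(s)$ can thus be zero, positive and finite, or infinite.

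\subsection{Oscillating Resonances and Jordan Blocks}

Let $\zeta=\rho e^{i\omega}$, where $\rho>0$ and $\omega/\pi$ is irrational. First take $\alpha=(\zeta,\bar\zeta)$ and let $\beta$ be empty. By \eqref{eq:hprime}, $h_\alpha'\ge-4\rho/(1+\rho)$, so \eqref{eq:positive} holds for $\rho<\frac13$. We obtain a map of degree four with
\[
\lambda_n^+=\lambda_n^-=2\rho^n\cos n\omega .
\]

Next take $\alpha=(\zeta,\zeta)$ and $\beta=(\zeta,-\bar\zeta)$ with $\rho\le\frac1{10}$. Then $|h_\alpha'|$ and $|h_\beta'|$ are at most $\frac49$, and Theorem~\ref{thm:construct} gives a map of degree six. For odd $n$,
\[
|b_n|=|\im a_n|=2\rho^n|\sin n\omega|\ne0 .
\]
So $M_n$ has the double eigenvalue $2\rho^n\cos n\omega\ne0$ and is not diagonalizable. Since $M_n$ is induced by $\cL|_{V_n}$ on a quotient, $\cL$ has a nontrivial Jordan block at each of these resonances. They tend to zero, so infinitely many of them are distinct.

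Long Jordan chains also occur. Let $q=2k+1$. For $j\le k$, the condition $|l|\le j$ already implies $(j,l)\in\cN_q$. So any $p_1\in V_1,\dots,p_k\in V_k$ extend to an element of $\cP_q$ with $p_{q,1}=-1$. By Newton's identities, we may choose them so that $\Sigma_n=\epsilon(e_n+e_{n-1})$ for $1\le n\le k$. For small $\epsilon\ne0$, this polynomial is close to $z^q-w$, and by Theorem~\ref{thm:circle} it arises from a triangular map. By \eqref{eq:derivative},
\[
\cL e_n=\epsilon\,e_n+\epsilon\,\frac{n-1}{n}\,e_{n-1}\qquad(1\le n\le k),
\]
which gives a Jordan chain of length $k$ at the resonance $\epsilon$.

\appendix

\section{Proof of Lemma~\ref{lem:alg}}\label{sec:appendix}

We use two elementary facts about a holomorphic function $u$ on $G$. First, if $u$ vanishes on a nonempty open subset of $\bbT^d$, then $u=0$. Second,
\begin{equation}\label{eq:liouville}
|u|\le C(1+\eta)^Ce^{R\eta}\ \text{ on }G\quad\Longrightarrow\quad u\in V_R .
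\end{equation}
Indeed, Cauchy's estimate on the torus $\{\Log w=tm\}$ gives
\[
|c_m(u)|\le C(1+t|m|)^Ce^{t|m|(R-|m|)},
\]
which tends to zero as $t\to\infty$ if $|m|>R$.

\begin{proof}[Proof of (i)]
Let $g\in V_R$. For every $m$ we have $|c_m(\cL g)|\le\|g\|_{L^\infty}$. If $|m|\ge R+1$, then $g\in V_{|m|-1}$, and so $|c_m(\cL g)|\le\Lambda(|m|-1)\|g\|_{L^\infty}$. By the hypothesis on $\Lambda$, the Laurent series of $\cL g$ converges locally uniformly on $G$, and
\[
|\cL g(w)|\le\|g\|_{L^\infty}\Big((2R+3)^de^{(R+1)\eta(w)}+\sum_{m\ne0}\Lambda(|m|-1)\,e^{|m|\eta(w)}\Big).
\]
The last sum is finite and does not depend on $R$. Apply this to $g=f^k\in V_{kN}$. The functions $u_k=\cL(f^k)$ are then holomorphic on $G$, and
\begin{equation}\label{eq:growth}
\limsup_{k\to\infty}|u_k(w)|^{1/k}\le\|f\|_{L^\infty}e^{N\eta(w)}\qquad\forall\,w\in G .
\end{equation}

On $\bbT^d$ we have $u_k=\sum_jJ_jf(z_j)^k$, and therefore
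\begin{equation}\label{eq:recurrence}
u_{k+q}+\sum_{j=1}^qp_j\,u_{k+q-j}=0\qquad(k\ge0).
\end{equation}
The Hankel determinant $\Delta=\det(u_{k+l})_{0\le k,l<q}$ is holomorphic on $G$. On $\bbT^d$, the Vandermonde factorization gives
\[
\Delta=\prod_jJ_j\ \prod_{j<l}\big(f(z_j)-f(z_l)\big)^2 .
\]
Fix $w_0\in\bbT^d$, and assume for now that $f$ is injective on $S^{-1}(w_0)$. Then $\Delta(w_0)\ne0$.

By Cramer's rule, the first $q$ equations in \eqref{eq:recurrence} give $\Delta p_j=\Delta_j$ on $\bbT^d$, where $\Delta_j$ is a polynomial in the $u_k$. Define $p_j=\Delta_j/\Delta$ on $G\setminus\{\Delta=0\}$. After multiplication by $\Delta$, each equation in \eqref{eq:recurrence} is an identity between holomorphic functions on $G$ that holds on $\bbT^d$. Hence \eqref{eq:recurrence} holds wherever $\Delta\ne0$.

Fix $w\in G$ with $\Delta(w)\ne0$, and let $\zeta$ be a root of $\chi_f(\cdot,w)$. Write
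\[
\chi_f(t,w)=(t-\zeta)\sum_{l=0}^{q-1}\xi_lt^l,\qquad v_k=\sum_{l=0}^{q-1}\xi_l\,u_{k+l}(w).
\]
Then \eqref{eq:recurrence} reads $v_{k+1}=\zeta v_k$. If $v_0$ were zero, all $v_k$ would vanish, and the nonzero vector $(\xi_l)$ would lie in the kernel of the Hankel matrix. So $v_0\ne0$, and \eqref{eq:growth} gives
\[
|\zeta|=\lim_{k\to\infty}|v_k|^{1/k}\le\|f\|_{L^\infty}e^{N\eta(w)} .
\]
It follows that $|p_j|\le\binom qj\|f\|_{L^\infty}^je^{jN\eta}$ wherever $\Delta\ne0$. By Riemann's extension theorem, $p_j$ extends holomorphically to $G$, and $p_j\in V_{jN}$ by \eqref{eq:liouville}.

The set $\{\Delta\ne0\}$ is dense both in $\bbT^d$ and in $G$. By continuity, the extension agrees with the original coefficient on all of $\bbT^d$, and the bound on the roots holds on all of $G$.

Finally, $V_N$ contains the coordinate functions. So the $f$ that are injective on $S^{-1}(w_0)$ form the complement of finitely many hyperplanes in $V_N$. The functions $p_j$ on $\bbT^d$ depend continuously on $f$, and $V_{jN}$ is finite-dimensional. Both conclusions therefore extend to every $f\in V_N$.
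\end{proof}

\begin{proof}[Proof of (ii)]
By \eqref{eq:Gamma}, the fibers of the projection $\Gamma\ni(z,w)\mapsto w$ are compact. They are affine algebraic sets, so they are finite, and $\dim\Gamma\le d$.

A regular map from an algebraic set of dimension at most $d$ to $G$ is an unbranched holomorphic covering with finitely many sheets (possibly none) over the complement of some algebraic hypersurface; see \cite[Chapter~3]{Mumford}. Let $G'$ be such a complement for the projection to $w$. It is connected and meets $\bbT^d$ in a dense open subset. Applying the same fact to the projection to $z$, we find a number $q'$ such that for almost every $z\in G$, at most $q'$ points $w$ satisfy $(z,w)\in\Gamma$.

By \eqref{eq:Gamma}, the fiber over $w\in\bbT^d$ lies in $\bbT^d$ and so equals $S^{-1}(w)$. The covering of $G'$ therefore has $q$ sheets, and its local holomorphic sections $z_j(w)$ continue the inverse branches of $S$. Continue the weights by
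\[
J_j=\pm\det\frac{\partial\log z_j}{\partial\log w},
\]
where the sign is the constant sign of $\det DF$. For $n\in\bbZ^d$, the function
\[
u=\sum_{j=1}^qJ_j\,z_j^n
\]
is single-valued and holomorphic on $G'$, and it equals $\cL e_n$ on $G'\cap\bbT^d$.

Equip $G$ with Lebesgue measure in logarithmic coordinates. The tube $T_R=\{\eta\le R\}$ has volume $CR^d$, and $|J_j|^2$ is the real Jacobian of $w\mapsto z_j(w)$. By \eqref{eq:Gamma}, each $z_j$ maps points of $T_R$ into $T_R$. The change of variables formula gives
\[
\int_{T_R\cap G'}\sum_j|J_j|^2=\int_{T_R}\#\{w\in T_R\cap G':(z,w)\in\Gamma\}\,dz\le q'CR^d .
\]
Since $|z_j^n|\le e^{|n|R}$ on $T_R\cap G'$, the Cauchy--Schwarz inequality yields
\[
\int_{T_R\cap G'}|u|^2\le qq'CR^de^{2|n|R}.
\]

A function that is holomorphic off an analytic hypersurface, and locally square integrable near it, extends holomorphically across it \cite[Chapter~VIII, Section~7]{Demailly}. So $u$ is holomorphic on $G$. The unit ball around $w$ in logarithmic coordinates lies in $T_{\eta(w)+1}$, and the mean value inequality on this ball gives
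\[
|u(w)|\le C'(1+\eta(w))^{d/2}e^{|n|\eta(w)} .
\]
By \eqref{eq:liouville}, $u\in V_{|n|}$. By continuity, $u=\cL e_n$ on all of $\bbT^d$. Since $n$ was arbitrary, $S$ is triangular.
\end{proof}

\end{document}
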